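# Asynchronous Q-Learning and Enhanced Policy Iteration with a Bounded Number of Policy Improvements

Claude

*Autonomous unpublished manuscript*

Bertsekas and Yu proved that policy iteration converges under total asynchronism and simulation noise when each policy is evaluated through an optimal stopping problem. Their theorem requires infinitely many policy improvements at every state. We show that a bounded number is enough. Let there be $n$ states, $m$ state-control pairs, and discount factor $\alpha$, and put $H=1/(1-\alpha)$. Started above the solution, the deterministic algorithm contracts by $\alpha$ per evaluation sweep outside $O((m-n)H\log 2H)$ rounds of improvements, and this order is optimal. For the model-free algorithm we prove a finite-time bound that allows arbitrary history-dependent stepsizes and unbounded delays, and that implies the original convergence theorem. When a vanishing surcharge is added to the Q-factors, $O((m-n)H\log 2H)$ rounds suffice, with high probability, for all accuracies at once. A schedule fixed in advance reaches accuracy $\epsilon$ with this many rounds and $\tilde O(H^4/\epsilon^2)$ samples per pair. An example shows that the surcharge cannot be omitted.

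*Key words:* Markov decision processes; Q-learning; modified policy iteration; asynchronous computation; finite-time analysis

*MSC subject classification:* Primary: 90C40; secondary: 62L20, 68W15

## 1. Introduction.

A discounted Markovian decision problem has states $i=1,\ldots,n$ and finite control sets $U(i)$, giving $m$ state-control pairs $\ell=(i,u)$. Control $u$ moves state $i$ to state $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)\in[0,1]$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. The optimal costs and Q-factors lie in $[0,H]$ and satisfy

$$Q^*(i,u)=\sum_{j=1}^n p_{ij}(u)\big(g(i,u,j)+\alpha J^*(j)\big),\qquad J^*(i)=\min_{u\in U(i)}Q^*(i,u). \tag{1.1}$$

We call $\Delta(i,u)=Q^*(i,u)-J^*(i)$ the *gap* of $(i,u)$, and we write $d\le m-n$ for the number of distinct positive gaps.

Modified policy iteration (PI) alternates cheap evaluation steps, which follow a current policy $\mu$, with occasional improvement steps, which minimize over all controls. Its asynchronous form can cycle (Williams and Baird [15]). Bertsekas and Yu [3] removed this defect by replacing the value $Q(j,v)$ at a successor state with $\min\{J(j),Q(j,v)\}$, where the stopping cost $J(j)$ is revised at improvement steps. Their main theorem [3, Proposition 4.2] gives convergence with probability 1 in the asynchronous stochastic model of Tsitsiklis [12], provided that every state is improved infinitely often. Extensions to other models appear in Bertsekas and Yu [2] and Yu and Bertsekas [18].

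This theory gives no credit for additional evaluation steps. The deterministic estimate in [3, §3] gains one factor $\alpha$ per round of improvements, however much evaluation the round contains, and the stochastic theorem has no rate. There is a real obstacle to doing better. Once noise pushes the stopping costs below $J^*$, no amount of evaluation can remove the resulting error.

We strengthen the theory in three ways.

(1) In the deterministic algorithm started above the solution, every evaluation sweep contributes a factor $\alpha$, except in $O(dH\log 2H)$ rounds of the entire run (Proposition 2.1). This order is optimal (Proposition 4.1).

(2) The stochastic algorithm obeys an explicit finite-time bound for arbitrary history-dependent stepsizes and unbounded delays (Proposition 3.1(a)). This yields [3, Proposition 4.2] under a weaker stepsize condition.

(3) If each Q-factor carries a locally computed surcharge, then with high probability only $O(dH\log 2H)$ rounds of improvements are needed in total, and nonoptimal controls need only finitely many samples (Proposition 3.1(b)). This is our main result. On a schedule with rare improvements, it can turn a logarithmic rate of convergence into a polynomial one (Propositions 3.4 and 4.2).

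The closest bounds on the number of improvements concern exact synchronous PI. They are due to Ye [17], Hansen et al. [7], and Scherrer [11], whose bound is of order $(m-n)H\log H$. We borrow their idea that a control with a large gap is eventually abandoned for good. Graur et al. [6] improve the count with a randomized variant that uses the exact model. Feinberg et al. [5] show that modified PI with a prescribed number of evaluation steps has no such bound for reaching an optimal policy. Our result is consistent with theirs, since it bounds the rounds in which evaluation is wasted. We know of no earlier bound of this kind for a totally asynchronous or stochastic approximation method.

Finite-time bounds for Q-learning, which minimizes at every update, include those of Even-Dar and Mansour [4], Li et al. [9], and Peng [10]. The last two obtain the order $H^4/\epsilon^2$, which is sharp for that method, with prescribed stepsizes and no delays. We reach the same order, up to logarithms, with delays and a bounded number of minimizations. Analyses of Q-learning with a frozen target, such as Wille et al. [14], need a number of target updates that grows without bound as $\epsilon\to0$. Variance reduction attains $H^3/\epsilon^2$ with a different algorithm (Wainwright [13]), and we do not match that order.

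Several of our tools are adapted from earlier work. Pessimistic Q-learning is studied by Yan et al. [16], and the idea of a variance bonus that preserves monotonicity is from Zhang et al. [19]. Our quadratic envelopes are a version of those of Peng [10], which go back to the variance bound of Azar et al. [1]. Our concentration lemma uses the supermartingale and union bound method described by Howard et al. [8].

We treat the deterministic algorithm in §2 and the stochastic algorithm in §3. Section 4 contains the two lower bounds.

## 2. The deterministic asynchronous algorithm.

The algorithm keeps stopping costs $J_k$, Q-factors $Q_k$, and a policy $\mu_k$. Here and in §3, its estimate of $J^*$ is

$$V_k(i)=\min\{J_k(i),\,Q_k(i,\mu_k(i))\}. \tag{2.1}$$

**Asynchronous Enhanced Policy Iteration.** At iteration $k$, choose stepsizes $\gamma_{\ell,k}\in[0,1]$ and a set of states to improve. For each $\ell=(i,u)$, set

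$$Q_{k+1}(\ell)=(1-\gamma_{\ell,k})Q_k(\ell)+\gamma_{\ell,k}\sum_{j}p_{ij}(u)\big(g(i,u,j)+\alpha V_k(j)\big). \tag{2.2}$$

At each improved state, set $J_{k+1}(i)=\min_uQ_k(i,u)$ and let $\mu_{k+1}(i)$ attain this minimum. At the other states, $J$ and $\mu$ do not change.

With stepsizes in $\{0,1\}$, this is algorithm (3.5)–(3.6) of [3]. Call an update with stepsize 1 *full*. An interval of iterations $[t,t')$ is

- a *sweep* if, for each $i$, the pair $(i,\mu_{k+1}(i))$ is fully updated at some $k\in[t,t')$;
- a *round* if each $i$ is improved at some $k\in[t,t')$ such that all pairs $(i,u)$ were fully updated during $[t,k)$.

A sweep thus needs only $n$ updates and no minimization.

We assume in this section that $J_0\ge J^*$ and $Q_0\ge Q^*$, as is the case when all entries equal $H$. Let $\bar e=\max\{\|J_0-J^*\|_\infty,\|Q_0-Q^*\|_\infty\}$. By (1.1) and induction, all entries of $J_k-J^*$ and $Q_k-Q^*$ stay in $[0,\bar e]$. Define the nonincreasing functions

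$$e(t)=\sup_{k\ge t}\|V_k-J^*\|_\infty,\qquad D(t)=\max_{k\ge t}\max_i\Delta(i,\mu_k(i)).$$

**Lemma 2.1.** (a) *If $[t,t')$ is a round, then $e(t')\le\alpha e(t)$ and $D(t')\le\alpha e(t)$.*

(b) *If $[t,t')$ is a sweep, then $e(t')\le\alpha e(t)+D(t)$.*

*Proof.* From time $t$ on, the sum in (2.2) is at most $Q^*(\ell)+\alpha e(t)$. After one full update, $Q(\ell)$ therefore obeys this bound permanently.

(a) Let $k\ge t'$, and let $s<k$ be the latest improvement of $i$. Then

$$Q^*(i,\mu_k(i))\le Q_s(i,\mu_k(i))=J_k(i)=\min_uQ_s(i,u)\le J^*(i)+\alpha e(t).$$

Both claims follow, since $V_k\le J_k$.

(b) Put $Z_k=Q_k(i,\mu_k(i))-J^*(i)$. We always have $Q_k(i,\mu_{k+1}(i))\le Q_k(i,\mu_k(i))$. Hence, for $k\ge t$,

$$Z_{k+1}\le(1-\gamma)Z_k+\gamma\big(D(t)+\alpha e(t)\big),$$

where $\gamma$ is the stepsize of $(i,\mu_{k+1}(i))$ at iteration $k$. At some iteration of the sweep, $\gamma=1$. So $V_k(i)-J^*(i)\le Z_k\le D(t)+\alpha e(t)$ for all $k\ge t'$. □

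**Proposition 2.1.** *Let $0=t_0<t_1<\cdots$ be such that each $[t_{r-1},t_r)$ is a round containing $w_r$ disjoint sweeps, and let $L=\lceil H\log 2H\rceil$. There is a set $E$ of at most $d(L+1)$ indices such that, for all $R$ and all $k\ge t_R$,*

$$\|V_k-J^*\|_\infty\le 2\bar e\prod_{r\le R,\ r\notin E}\alpha^{w_r}. \tag{2.3}$$

*Proof.* Write $e_r=e(t_r)$ and $D_r=D(t_r)$. At most $d$ indices $q\ge1$ satisfy $D_q<D_{q-1}$. Let $E$ consist of the positive integers in the corresponding intervals $[q-L,q]$.

Suppose that $a+1,\ldots,c$ all lie outside $E$. By Lemma 2.1(a),

$$D_a=D_{c+L}\le\alpha^Le_c\le e_c/(2H).$$

Applying Lemma 2.1(b) to the $w=w_{a+1}+\cdots+w_c$ sweeps gives $e_c\le\alpha^we_a+HD_a$. Hence $e_c\le2\alpha^we_a$.

Two maximal stretches of indices outside $E$ are separated by at least $L+1$ rounds. Over these rounds, $e$ shrinks by a factor $\alpha^{L+1}\le1/2$. All factors of 2 except the last therefore cancel. □

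In particular, after $d(L+1)+1$ rounds of $w$ sweeps each, the error is at most $2\bar e\alpha^w$. Letting $w\to\infty$ recovers the order of Scherrer's bound [11].

## 3. The stochastic iterative algorithm.

Lemma 2.1 depends on the inequality $Q_k\ge Q^*$, which noise destroys. We restore it with a surcharge of the size of the statistical error.

### 3.1. A model-free algorithm with surcharge.

At iteration $k$, each state has a stepsize $\gamma_{i,k}\in[0,1]$ and each pair has a stepsize $\gamma_{\ell,k}\in[0,1]$. A zero stepsize leaves all variables of that component unchanged.

A tilde denotes the value of a variable at some time in $[\tau_k,k]$. This time may differ from one reading to another. Replacing $\tau_k$ by $\min_{r\ge k}\tau_r$, we take $\tau_k$ to be nondecreasing.

The algorithm starts from any policy $\mu_0$ and any $J_0,Q_0$ with entries in $[0,H]$. It also keeps running moments, with $\hat Q_0(\ell)=Q_0(\ell)$ and $M_0(\ell)=Q_0(\ell)^2$. The surcharge $b_k(\ell)\ge0$ is defined in (3.5).

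**Model-Free Enhanced Policy Iteration.**

(1) For each state $i$ with $\gamma_{i,k}>0$, set

$$J_{k+1}(i)=(1-\gamma_{i,k})J_k(i)+\gamma_{i,k}\min_u\tilde Q(i,u), \tag{3.1}$$

and let $\mu_{k+1}(i)$ attain this minimum.

(2) For each pair $\ell=(i,u)$ with $\gamma=\gamma_{\ell,k}>0$, sample a successor $j=j_{\ell,k}$, choose $v\in U(j)$, and form

$$Y_{\ell,k}=g(i,u,j)+\alpha\min\{\tilde J(j),\tilde Q(j,v)\}. \tag{3.2}$$

Set $\hat Q_{k+1}(\ell)=(1-\gamma)\hat Q_k(\ell)+\gamma Y_{\ell,k}$ and $M_{k+1}(\ell)=(1-\gamma)M_k(\ell)+\gamma Y_{\ell,k}^2$. Then choose $Q_{k+1}(\ell)$ with

$$\hat Q_{k+1}(\ell)\le Q_{k+1}(\ell)\le\min\{H,\ \hat Q_{k+1}(\ell)+b_{k+1}(\ell)\}. \tag{3.3}$$

The *plain version* takes the lower end of (3.3) and arbitrary $v$. It is Algorithm III of [3], which includes Algorithms I and II there. For this version our normalization loses nothing, since it commutes with the substitution $g\mapsto ag+c$, $(J,Q)\mapsto a(J,Q)+cH$ for $a>0$.

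The *pessimistic version* takes the upper end of (3.3), uses $v=\tilde\mu(j)$, and starts from $J_0\ge J^*$, $Q_0\ge Q^*$.

Our only standing probabilistic assumption is the following.

**Condition 3.1.** *There is a filtration $\{\mathcal F_k\}$ such that, for each pair $\ell=(i,u)$, the stepsize $\gamma_{\ell,k}$ is $\mathcal F_k$-measurable and $j_{\ell,k}$ is $\mathcal F_{k+1}$-measurable. When $\gamma_{\ell,k}>0$, the law of $j_{\ell,k}$ given $\mathcal F_k$ is $p_{i\cdot}(u)$.*

For a state or pair $c$, let $\pi_c(t,k)=\prod_{r=t}^{k-1}(1-\gamma_{c,r})$. Now fix a pair and omit it from the notation. We treat $Y_{-1}=Q_0$ as a sample with stepsize 1. At time $k$, sample $r\in\{-1,\ldots,k-1\}$ has weight $\gamma_r\pi(r+1,k)$. These weights sum to 1, and the samples before time $t$ have total weight $\pi(t,k)$. We write $\langle\cdot\rangle$ and $\operatorname{var}$ for the mean and variance under these weights. Thus $\hat Q_k=\langle Y\rangle$ and $M_k-\hat Q_k^2=\operatorname{var}Y$.

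An *effective stepsize* is a number $s_k\in(0,1]$ such that

$$\text{the samples with stepsize greater than } s_k \text{ have total weight at most } s_k. \tag{3.4}$$

Given $\delta\in(0,1)$, put $\Gamma_k=1+\sum_{r=0}^{k-1}\gamma_r^2$ and

$$\rho_k=28\,s_k\log\frac{3m\Gamma_k}{\delta s_k},\qquad b_k=\min_{0<\kappa\le1/(2H)}\Big\{\kappa\operatorname{var}Y+\frac{\rho_k}{\kappa}\Big\}. \tag{3.5}$$

After $N$ updates with a constant stepsize $\gamma$, one may take $s_k=\max\{\gamma,(1-\gamma)^N\}$. If the $N$th update has stepsize $N^{-\omega}$ with $0<\omega<1$, one may take $s_k=\min\{1,C_\omega N^{-\omega}\}$ for a suitable constant $C_\omega$. Indeed, the samples preceding update $N/2$ have total weight at most $\exp(-N^{1-\omega}/2)$.

For arbitrary stepsizes the following *halving rule* applies. Keep two numbers $(s,x)$, initially $(1,1)$. After an update with stepsize $\gamma$:

- if $\gamma>s/2$, replace $(s,x)$ by $(\max\{s,\gamma\},1)$;
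- otherwise multiply $x$ by $1-\gamma$, and if now $x\le s/2$, replace $(s,x)$ by $(s/2,1)$.

By induction, $x$ bounds the weight of the samples with stepsize above $s/2$, and (3.4) holds. If $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$, then $s_k\to0$. To see this, note that once all stepsizes are at most $a/2$, any $s>a$ is halved in finite time, while any $s\le a$ stays at most $a$.

With any of these choices, the surcharge needs constant storage per pair and constant work per update.

### 3.2. A finite-time bound.

We measure progress by *levels* $q=1,2,\ldots$. Put $\epsilon_0=H$ and

$$\epsilon_q=2^{-q}H,\qquad \eta_q=\frac{\epsilon_q}{8H},\qquad \theta_q=\frac{\epsilon_q^2}{140H^3},\qquad K=\lceil2H\rceil.$$

A state or pair $c$ is *$q$-refreshed* in $[t,t')$ if some $t''\in[t,t')$ satisfies

$$\tau_{t''}\ge t,\qquad \pi_c(t'',t')\le\theta_q, \tag{3.6}$$

and if, when $c$ is a pair, $\rho_k(c)\le\theta_q$ for all $k\ge t'$. Condition (3.6) says that nearly all the weight of $c$ rests on values read from time $t$ onward.

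Given a set $A_q$ of pairs, the interval $[t,t')$ is

- a *$q$-sweep* if every pair in $A_q$ is $q$-refreshed in it;
- a *$q$-round* if each state $i$ has a time $\bar t\in(t,t')$ such that all $(i,u)\in A_q$ are $q$-refreshed in $[t,\bar t)$ and $i$ is $q$-refreshed in $[\bar t,t')$.

Again, a sweep requires no improvement. Level $q$ is *critical* if some gap lies in $(\eta_q,2\epsilon_q]$. A gap $\Delta>0$ makes $q$ critical exactly when $\Delta/2\le\epsilon_q<8H\Delta$. It therefore accounts for at most $\lceil\log_2 16H\rceil$ consecutive levels.

**Proposition 3.1.** *There is an event of probability at least $1-\delta$ on which the following statements hold for every finite or infinite sequence $0=T_0<T_1<\cdots$.*

(a) *Consider any version of the algorithm, and let every $A_q$ be the set of all pairs. If each $[T_{q-1},T_q)$ contains $K$ disjoint $q$-rounds, then*

$$\|J_k-J^*\|_\infty\le\epsilon_q,\qquad\|Q_k-Q^*\|_\infty\le\epsilon_q,\qquad\forall\,k\ge T_q.$$

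(b) *Consider the pessimistic version, and let $A_q\supseteq\{\ell:\Delta(\ell)\le\eta_q\}$. Suppose that $[T_{q-1},T_q)$ contains $K$ disjoint $q$-rounds when $q$ is critical, and $K$ disjoint $q$-sweeps otherwise. Then, for all $k\ge T_q$, all $i$, and all $\ell\in A_q$,*

$$0\le V_k(i)-J^*(i)\le\epsilon_q,\qquad 0\le Q_k(\ell)-Q^*(\ell)\le\epsilon_q,\qquad\Delta(i,\mu_k(i))\le\epsilon_q.$$

*The number of rounds required in* (b), *over all levels together, is at most $dK\lceil\log_2 16H\rceil$.*

### 3.3. Convergence analysis.

The proof uses three lemmas, and only the first is probabilistic. For a pair $\ell=(i,u)$, define the ideal samples

$$y_r=g(i,u,j_{\ell,r})+\alpha J^*(j_{\ell,r})\in[0,H].$$

Set $y_r=Q^*(\ell)$ when $r=-1$ or $\gamma_{\ell,r}=0$.

**Lemma 3.1.** *With probability at least $1-\delta$, for all pairs $\ell$, all times $k$, and all $\kappa\in(0,1/H]$,*

$$|\langle y\rangle-Q^*(\ell)|\le\kappa\operatorname{var}y+\rho_k/\kappa. \tag{3.7}$$

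*Proof.* Fix $\ell$, a sign, and $\lambda\in\{1,2,4,\ldots\}$. Let $\zeta_r=\pm(y_r-Q^*(\ell))/H$. Then $|\zeta_r|\le1$, and $E[\zeta_r\mid\mathcal F_r]=0$ by (1.1). Define $X_0=0$ and

$$x_r=\lambda\gamma_r\zeta_r\mathbf 1\{\lambda\gamma_r\le1/2\},\qquad X_{r+1}=(1-\gamma_r)X_r+x_r-x_r^2.$$

The function $\psi(X)=\exp(X)-1-X$ is nonnegative, convex, and zero at 0. Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$,

$$E[\psi(X_{r+1})\mid\mathcal F_r]\le\psi\big((1-\gamma_r)X_r\big)+\lambda^2\gamma_r^2\le\psi(X_r)+\lambda^2\gamma_r^2.$$

Moreover, $\Gamma_{r+1}$ is $\mathcal F_r$-measurable and $\gamma_r^2/\Gamma_{r+1}^2\le1/\Gamma_r-1/\Gamma_{r+1}$. Hence $\psi(X_r)/\Gamma_r^2+\lambda^2/\Gamma_r$ is a nonnegative supermartingale with initial value $\lambda^2$. By the maximal inequality, outside an event of probability at most $\delta/(4m\lambda)$,

$$\psi(X_k)\le4m\lambda^3\Gamma_k^2/\delta,\qquad\forall\,k. \tag{3.8}$$

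Summed over pairs, signs, and $\lambda$, these probabilities total at most $\delta$. Assume now that (3.8) holds in all cases.

Fix $k$, and write $s=s_k$ and $\Lambda=\log(3m\Gamma_k/(\delta s))\ge1$. Suppose that $\lambda s\le1/2$. From $\exp(X)\le2\psi(X)+2$ and (3.8) we get $X_k\le3\Lambda$. For every $r\ge0$,

$$\lambda\gamma_r\zeta_r\le x_r-x_r^2+\gamma_r\big(\lambda^2s\zeta_r^2+\lambda\mathbf 1\{\gamma_r>s\}\big).$$

Indeed, if $\gamma_r\le s$, then $x_r=\lambda\gamma_r\zeta_r$ and $x_r^2\le\gamma_r\lambda^2s\zeta_r^2$. If $\gamma_r>s$, the term $\lambda\gamma_r$ bounds both $x_r^2$ and the left side.

Multiply by $\pi(r+1,k)$ and sum over $r$. Using both signs, we obtain

$$|\langle\zeta\rangle|\le\lambda s\langle\zeta^2\rangle+(3\Lambda+1/2)/\lambda.$$

Since $\langle\zeta^2\rangle\le\operatorname{var}\zeta+|\langle\zeta\rangle|$ and $\lambda s\le1/2$, it follows that

$$|\langle\zeta\rangle|\le2\lambda s\operatorname{var}\zeta+7\Lambda/\lambda.$$

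If $\kappa H\ge2s$, choose $\lambda$ with $\kappa H/2<2\lambda s\le\kappa H$ and multiply by $H$. This gives (3.7). If $\kappa H<2s$, then $\rho_k/\kappa>H$ and (3.7) is trivial. □

For the rest of this subsection we fix a sample path on which (3.7) holds. Let $\Phi_\kappa(z)=\langle z\rangle+\kappa\operatorname{var}z$, where $0<\kappa\le1/(2H)$ and $z$ has entries in $[0,H]$. The derivative of $\Phi_\kappa$ in $z_r$ is the weight of sample $r$ times $1+2\kappa(z_r-\langle z\rangle)\in[0,2]$. So $\Phi_\kappa$ is monotone, and

$$\Phi_\kappa(z')\le\Phi_\kappa(z)+2\langle(z'-z)^+\rangle. \tag{3.9}$$

**Lemma 3.2.** *In the pessimistic version, $J_k\ge J^*$ and $Q_k\ge Q^*$ for all $k$.*

*Proof.* Suppose the claim holds up to time $k$. Then (3.1) gives $J_{k+1}\ge J^*$. For a pair updated at iteration $k$, we have $Y_r\ge y_r$ for all its samples, including $r=-1$. Monotonicity and (3.7) give, at time $k+1$,

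$$\Phi_\kappa(Y)+\rho_{k+1}/\kappa\ge\Phi_\kappa(y)+\rho_{k+1}/\kappa\ge Q^*(\ell).$$

Minimize over $\kappa$ and use $Q^*(\ell)\le H$. □

Now fix a level $q$ and drop the subscript from $\epsilon,\eta,\theta$. Put

$$\kappa=\frac{\epsilon}{8H^2},\qquad h(y)=2\kappa(H^2-y^2),\qquad f_\pm(y)=y\pm h(y).$$

On $[0,H]$ we have $0\le h\le\epsilon/4$, $0\le f_+'\le1$, and $1\le f_-'\le2$. Since $\epsilon\le H/2$,

$$2\theta/\kappa+3H\theta\le\eta. \tag{3.10}$$

Write $g+\alpha J^*(j)=(1-\alpha)Hg+\alpha J^*(j)$. Concavity and nonnegativity of $h$ then give

$$\alpha h(J^*(j))\le h(g+\alpha J^*(j)),\qquad\forall\,g\in[0,1]. \tag{3.11}$$

For $e\ge0$, let $B(t,e)$ be the statement that

$$\big|\min\{J_{k_1}(j),Q_{k_2}(j,v)\}-J^*(j)\big|\le h(J^*(j))+e \tag{3.12}$$

for all $j$, all $k_1,k_2\ge t$, and all admissible $v$. For part (a) of the proposition, every $v\in U(j)$ is admissible. For part (b), the admissible controls are $\mu_k(j)$ with $k\ge t$.

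**Lemma 3.3.** *If $B(t,e)$ holds and the pair $\ell$ is $q$-refreshed in $[t,t')$, then*

$$|Q_k(\ell)-Q^*(\ell)|\le h(Q^*(\ell))+\alpha e+\eta-H\theta,\qquad\forall\,k\ge t'.$$

*Proof.* Take $t''$ as in (3.6). By (3.11) and (3.12), every sample $r\ge t''$ satisfies

$$f_-(y_r)-\alpha e\le Y_r\le f_+(y_r)+\alpha e.$$

The earlier samples have total weight at most $\theta$. Let $\sigma^2=\operatorname{var}y$. We have $\langle f_\pm(y)\rangle=f_\pm(\langle y\rangle)\mp2\kappa\sigma^2$. Thus (3.7) and the bounds on $f_\pm'$ yield

$$\langle f_+(y)\rangle\le f_+(Q^*(\ell))-\kappa\sigma^2+\theta/\kappa,\qquad\langle f_-(y)\rangle\ge f_-(Q^*(\ell))-2\theta/\kappa.$$

For the upper bound, let $z_r=\min\{H,f_+(y_r)+\alpha e\}$. This is a 1-Lipschitz function of $y_r$, so $\operatorname{var}z\le\sigma^2$. By (3.3), (3.5), and (3.9),

$$Q_k(\ell)\le\Phi_\kappa(Y)+\frac\theta\kappa\le\Phi_\kappa(z)+2H\theta+\frac\theta\kappa\le f_+(Q^*(\ell))+\alpha e+\frac{2\theta}\kappa+2H\theta.$$

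For the lower bound,

$$Q_k(\ell)\ge\langle Y\rangle\ge\langle f_-(y)\rangle-\alpha e-H\theta\ge f_-(Q^*(\ell))-\alpha e-\frac{2\theta}\kappa-H\theta.$$

Now apply (3.10). □

*Proof of Proposition 3.1.* We first determine the effect of one round or one sweep $[t,t')$, assuming $B(t,e)$.

*Effect of a round.* Fix $i$, and let $t''$ be the time in (3.6) for its refresh in $[\bar t,t')$. The set $A_q$ contains $(i,u^*)$ for an optimal control $u^*$. By Lemma 3.3, every improvement of $i$ from time $t''$ on satisfies

$$\min_u\tilde Q(i,u)\le f_+(J^*(i))+\alpha e+\eta-H\theta. \tag{3.13}$$

For $k\ge t'$, these improvements carry all but at most $\theta$ of the weight in $J_k(i)$. Hence

$$J_k(i)\le f_+(J^*(i))+\alpha e+\eta. \tag{3.14}$$

In case (a), Lemma 3.3 applies to every $(i,u)$. As $f_-$ is increasing, $Q_k(i,u)\ge f_-(J^*(i))-\alpha e-\eta+H\theta$ for $k\ge\bar t$. It follows that

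$$J_k(i)\ge f_-(J^*(i))-\alpha e-\eta,\qquad\forall\,k\ge t'. \tag{3.15}$$

In case (b), Lemma 3.2 supplies the lower bounds instead. In both cases, $B(t',\alpha e+\eta)$ holds.

In case (b) a round also restricts the policy. Since $\pi_i(t'',t')<1$, each $\mu_k(i)$ with $k\ge t'$ was selected at an improvement satisfying (3.13). By Lemma 3.2, $Q^*(i,\mu_k(i))$ is at most the left side of (3.13). Therefore

$$\Delta(i,\mu_k(i))\le\epsilon/4+\alpha e+\eta,\qquad\forall\,k\ge t'. \tag{3.16}$$

*Effect of a sweep in case* (b). Suppose that all admissible controls have gap at most $\eta$. Their pairs then lie in $A_q$, and $f_+(Q^*(j,v))\le f_+(J^*(j))+\eta$. Lemmas 3.2 and 3.3 give $B(t',\alpha e+2\eta)$.

*Induction on the level.* We claim that for $t=T_q$ the left side of (3.12) is always at most $\epsilon_q$. In case (b) we also claim that all admissible controls have gap at most $\epsilon_q$. Both claims are trivial for $q=0$.

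Assume them for $q-1$, so that $B(T_{q-1},2\epsilon)$ holds. If $q$ is not critical in case (b), the admissible gaps are at most $2\epsilon$, and hence at most $\eta$. In every case, each of the $K$ prescribed intervals therefore replaces $e$ by at most $\alpha e+2\eta$. The final value is at most

$$2\epsilon\alpha^K+2H\eta\le2\exp(-2)\,\epsilon+\epsilon/4<3\epsilon/4.$$

Since $h\le\epsilon/4$, the first claim follows. The second follows from (3.16) at a critical level, and from $\eta\le\epsilon$ at other levels. The remaining bounds on $Q_k$ and $J_k$ come from Lemmas 3.2 and 3.3 and from (3.14)–(3.15), applied to the last of the $K$ intervals.

Finally, at most $d\lceil\log_2 16H\rceil$ levels are critical, and each uses $K$ rounds. □

### 3.4. Consequences for particular schedules.

We first recover convergence with probability 1.

**Proposition 3.2.** *Suppose that, with probability 1, $\tau_k\to\infty$, $\sum_k\gamma_{c,k}=\infty$ for every state and pair $c$, and $\rho_k(\ell)\to0$ for every pair $\ell$. Then every version of the algorithm satisfies $(J_k,Q_k)\to(J^*,Q^*)$ with probability 1.*

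*Proof.* Replace $\delta$ by any $\delta'\in(0,\delta)$ in the analysis. This increases $b_k$, so (3.3) remains true. It adds $28s_k\log(\delta/\delta')$ to $\rho_k$, which therefore still tends to zero. The assumptions provide a $q$-round after every time, for every $q$. Proposition 3.1(a) gives convergence with probability at least $1-\delta'$. □

If $\sum_k\gamma_{\ell,k}=\infty$ and $\sum_k\gamma_{\ell,k}^2<\infty$, then $\Gamma_k$ is bounded and the halving rule gives $\rho_k\to0$. Thus Proposition 3.2 contains [3, Proposition 4.2]. It also covers stepsizes $N^{-\omega}$ with $0<\omega\le1/2$. We do not treat unbounded random costs, which [3] mentions in a footnote.

For the pessimistic version, much less is needed on the event of Proposition 3.1. Beyond the last critical level, $\epsilon_q$ is smaller than every positive gap, so $A_q$ may consist of the optimal pairs alone. Once that level has been completed, $\mu_k$ is optimal. Moreover, $V_k\to J^*$ as long as the delays and the optimal pairs satisfy the assumptions above. This remains true if no state is improved and no nonoptimal pair is sampled ever again.

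The critical levels depend on the unknown gaps. For a given accuracy, however, one schedule serves all problems. Call $[t,t')$ a *pass* if every pair is updated in it and $\tau_{t'}\ge t$. Let

$$\bar N=(m-n)\big(K\lceil\log_2 16H\rceil+1\big)+1.$$

**Proposition 3.3.** *Let $\epsilon=\epsilon_q$, and let $\bar k$ bound the length of the run. There are a constant stepsize and an improvement schedule, depending only on $m,n,\alpha,\epsilon,\delta,\bar k$, with the following property. With probability at least $1-\delta$, the pessimistic version attains $\|Q_k-Q^*\|_\infty\le\epsilon$ after $\tilde O(H^4/\epsilon^2)$ passes and at most $\min\{qK,2\bar N\}$ improvements per state. Here $\tilde O$ hides logarithms of $m$, $H$, $H/\epsilon$, $1/\delta$, and $\bar k$.*

*Proof.* Choose the stepsize $\gamma\in(0,1)$ of the pairs so that

$$28\gamma\log\frac{3m(1+\bar k)}{\delta\gamma}=\theta_q.$$

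Use $s_k=\max\{\gamma,(1-\gamma)^N\}$ after $N$ updates, and let all sets $A_{q'}$ contain all pairs. Any $1+\lceil\gamma^{-1}\log(1/\gamma)\rceil=\tilde O(H^3/\epsilon^2)$ consecutive passes form a sweep at every level up to $q$.

Let a *block* consist of $w$ such sweeps and two further passes. In the last pass, improve each state once with stepsize 1. A block is then a round at every level up to $q$.

If $qK\le2\bar N$, use $qK$ blocks with $w=1$ and apply Proposition 3.1(a). Otherwise, use $2\bar N$ blocks with $w=\lceil qK/\bar N\rceil$ and apply Proposition 3.1(b). The noncritical levels form at most $d+1$ stretches, and a stretch of $a$ levels needs $\lceil aK/w\rceil$ blocks. The total number of blocks needed is at most

$$dK\lceil\log_2 16H\rceil+d+1+qK/w\le2\bar N.$$

In both cases the schedule has at most $4qK$ sweeps. □

With diminishing stepsizes, the asymptotic error bound does not depend on how often the policy is improved.

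**Proposition 3.4.** *In the pessimistic version, let every pair be updated at every iteration with stepsize $(k+1)^{-\omega}$, where $0<\omega<1$, and take $s_k=\min\{1,C_\omega k^{-\omega}\}$. Suppose that the delays are bounded and that each state is improved infinitely often with stepsize 1. Then, with probability at least $1-\delta$, for all sufficiently large $k$,*

$$\max\{\|V_k-J^*\|_\infty,\|Q_k-Q^*\|_\infty\}\le C\sqrt{H^3k^{-\omega}\log k},$$

*where $C$ depends only on $\omega$.*

*Proof.* Let all sets $A_q$ contain all pairs. The levels up to the last critical one are completed by some finite time. For large $k$ we have $\rho_k\le ck^{-\omega}\log k$, with $c$ depending only on $\omega$. Let $k_q$ be the first time from which this bound stays at most $\theta_q$. Then $q=O(\log k_q)$.

Divide $[k_q,2k_q)$ into $qK$ nearly equal intervals. The stepsizes in each sum to at least a constant times $k_q^{1-\omega}/(qK)$, which grows faster than $\log(1/\theta_q)$. For large $q$, each interval is therefore a sweep at every level up to $q$. So Proposition 3.1(b) applies with $T_q\le2k_q$.

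For $2k_q\le k<2k_{q+1}$, the error is at most $\epsilon_q=2(140H^3\theta_{q+1})^{1/2}$. By the definition of $k_{q+1}$, we have $\theta_{q+1}\le c\lfloor k/2\rfloor^{-\omega}\log k$. □

## 4. Lower bound examples.

### 4.1. The number of exceptional rounds.

The set $E$ in Proposition 2.1 must in general have order $dH\log H$, even with two states. The construction uses stepsizes in $(0,1)$, as (2.2) permits.

**Proposition 4.1.** *Let $\alpha\ge1/2$, $d\ge1$, and $R=\lfloor(dH\log H)/6\rfloor$. There are a two-state problem with $m-n=d$ and an initial condition above the solution with the following property. For every $w$, some schedule for the algorithm of §2 has error at least $H^{-d}$ after $R$ rounds, each containing $w$ sweeps.*

*Proof.* At state 1, control 0 leads to state 2 at no cost, and control $u\in\{1,\ldots,d\}$ stays at state 1 at cost $H^{-u}$. State 2 has one control, which leads to state 1 at no cost. Thus $J^*=0$.

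Say that the algorithm *holds* $e$ if $J=(e,0)$, $\mu(1)=u\ge1$, $Q(1,u)\ge e$, and $H^{-u}\ge e/H$. In that case $H^{-u}+\alpha e\ge e$, so evaluation steps leave $V=(e,0)$ unchanged. The initial condition $J_0=(1,0)$, $Q_0\equiv1$, $\mu_0(1)=1$ holds 1.

Suppose the algorithm holds $e\le1$, with $e'=\alpha^3e\ge H^{-d}$. Choose $u'$ with $e'/H\le H^{-u'}\le e'$, and proceed as follows.

1. Fully update all pairs $\max\{w,1\}$ times. Then $Q(1,0)=0$, $Q(1,u)=H^{-u}+\alpha e$ for $u\ge1$, and $Q(2)=\alpha e$.
2. Improve both states. Now $V=(0,\alpha e)$.
3. In one iteration, fully update $Q(1,0)$ to $\alpha^2e$ and $Q(2)$ to 0, and move $Q(1,u')$ to $e'$. A suitable stepsize exists because $H^{-u'}\le e'\le H^{-u'}+\alpha e$.
4. Improve both states. The unique minimizer at state 1 is $u'$, so the algorithm holds $e'$.

These steps form a round with at least $w$ sweeps. Since $\log(1/\alpha)\le2/H$, we have $\alpha^{3R}\ge H^{-d}$, so they can be repeated $R$ times. □

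### 4.2. The effect of omitting the surcharge.

Proposition 3.4 fails for the plain version, even when it starts at the solution and there is only one policy.

**Proposition 4.2.** *For all $\alpha,\omega\in(0,1)$ there are a two-state problem and a schedule as in Proposition 3.4 such that the plain version, started at $(J^*,Q^*)$, satisfies*

$$\|V_k-J^*\|_\infty\ge(\log_2k)^{-\log_2(2/\alpha)}\qquad\text{for all large }k$$

*with probability at least $1/3$.*

*Proof.* Each state has one control, and the successor is uniform. Entering state 1 costs 0 and entering state 2 costs 1, so $J^*=Q^*=H/2$. Use no delays, and give both pairs the same sampled successor. Improve both states at times $t_1=1$ and $t_r=2^{2^{r+r_0}}$ for $r\ge2$.

The two states then have equal iterates. The errors $x_k=Q_k-H/2$ and $c_k=J_k-H/2$ satisfy

$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\big(\xi_k+\alpha\min\{c_k,x_k\}\big),$$

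where the $\xi_k$ are independent and uniform on $\{\pm1/2\}$. Let $W_0=0$ and $W_{k+1}=(1-\gamma_k)W_k+\gamma_k\xi_k$. Since $1/\gamma_{r+1}-1/\gamma_r\le1$, the latest sample has the largest weight. Hence $E[W_k^2]\le k^{-\omega}/4$.

Put $a_r=(\alpha/2)^r$. For large $r_0$, we have $\pi(t_r+1,t_{r+1})\le1/4$ for all $r\ge1$. By Chebyshev's inequality, for large $r_0$ the event

$$\xi_0=-1/2,\qquad W_{t_{r+1}}\le\alpha a_r/4\quad\forall\,r\ge1$$

has probability at least $1/3$.

On this event, $c_k\le-a_r$ whenever $t_r<k\le t_{r+1}$. For $r=1$ this holds because $c_2=-1/2$. If it holds up to $r$, then $c_k\le0$ through time $t_{r+1}$, and

$$x_{t_{r+1}}\le W_{t_{r+1}}-\tfrac34\alpha a_r\le-a_{r+1}.$$

The improvement at time $t_{r+1}$ gives the claim for $r+1$. To finish, use $V_k\le J_k$ and $r\le\log_2\log_2k$ for $r\ge2$. □

## 5. Conclusions.

The stopping cost of Bertsekas and Yu makes asynchronous PI safe, but it blocks evaluation whenever it falls below the optimal cost. Keeping it above the optimal cost gives the method a guarantee previously associated with exact PI. A number of improvement rounds that depends only on the problem size and the discount factor suffices for every accuracy. This guarantee holds under total asynchronism and, with a local surcharge and high probability, under simulation noise. It does not worsen the order of Q-learning's sample complexity. Whether variance reduction can lower that complexity to $H^3/\epsilon^2$ under the same asynchronism, while keeping the number of improvements bounded, is not settled here.
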